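# Root-n Inference for Survival Curves with Arbitrarily Slow Estimators of Proportional Hazards Risk Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust estimators of a survival curve under informative censoring have a second-order bias, so their Gaussian limit theory needs a nuisance estimator that converges at rate $n^{-1/4}$. We show that this requirement can be removed in the Cox model with unrestricted covariate effects. Suppose that the event and censoring times both have proportional hazards, with unknown baselines. Suppose also that the two risk scores are not multiples of each other and are estimated by black-box methods with uniform error $n^{-a}$. The local minimax rate for the marginal survival curve is then $n^{-1/2}+n^{-(\Delta+1)a}$, where $\Delta$ is the least degree of a polynomial relation between the two cumulative baseline hazards. The usual product rate $n^{-2a}$ corresponds to the special case of proportional baselines. When no polynomial relation holds, an explicit estimator is asymptotically linear for every $a>0$. This gives root-$n$ Wald inference for Hölder risk scores of any positive smoothness in any dimension. On a generic grid of $K$ time points, $\Delta+1$ is replaced by the largest $m$ with $m(m-1)/2\le K$.

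## 1 Introduction

When censoring depends on baseline covariates, estimation of a marginal survival curve involves two regressions: the conditional hazard of the event and that of censoring. Doubly robust estimators combine fits of both and leave a drift term of the order of the product of the two errors (Westling et al., 2024). Wald intervals are justified when this product is $o(n^{-1/2})$, which forces one fit to converge faster than $n^{-1/4}$. Díaz (2019), following van der Laan (2014) and Benkeser et al. (2017), proposed a correction of the drift that allows one fit to be inconsistent. The $n^{-1/4}$ rate is still needed. He points to this restriction in his discussion, and also asks how much is lost on a coarse time scale. The restriction is severe: for a Lipschitz regression function the rate is already unattainable with three continuous covariates.

Later work suggests that the restriction is fundamental. If only the errors of the fits are known, the product rate is minimax optimal for the mean of an outcome missing at random (Jin and Syrgkanis, 2024; Bonvini et al., 2024; the framework is due to Balakrishnan et al., 2023). Calibration needs a further orthogonality condition and one fit of rate $n^{-1/4}$ (van der Laan et al., 2024). The procedures of Gu et al. (2026) and Gu (2026) use the learner's hypothesis class, and their bounds retain the square of its stochastic error. Under Hölder assumptions in dimension $d$, no estimator is root-$n$ consistent if the average smoothness is below $d/4$ (Robins et al., 2009).

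We show that survival data can behave differently. We assume proportional hazards for the event and for censoring, and leave the covariate effects and the baseline hazards nonparametric. This is the model fitted when a network or a boosted ensemble is trained on the partial likelihood (e.g., Katzman et al., 2018). The errors in the fitted risk scores act as small correlated frailties. They cause the drift, but they also change the composition of the risk sets over time. From this change the drift can be estimated to high order.

Let the two risk scores have errors $n^{-a_1}$ and $n^{-a_2}$, and suppose that they are not multiples of each other. Our main result is that the local minimax exponent for the survival curve is
$$\min\{1/2,\ \min(a_1,a_2)+\deg_a(\Lambda)\}.\tag{1}$$
Here $\deg_a(\Lambda)$ is the least degree of a nonzero polynomial that vanishes on the planar curve traced by the two cumulative baseline hazards, when its variables are given weights $a_1$ and $a_2$. The degree is infinite, for example, for a Gompertz event time and a constant baseline censoring hazard. Any two polynomial rates then suffice for Gaussian inference. To our knowledge, neither this possibility nor the role of the algebraic degree has been noted before.

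Our construction draws on two older ideas. The first is orthogonality of higher order. Mackey et al. (2018) and Jin et al. (2025) use it to relax rate conditions in the partially linear model with non-Gaussian treatment noise. Waterman and Lindsay (1996) and Bonhomme et al. (2024) obtain it by projection in parametric likelihoods. Here the likelihood contains two unknown functions of time, and they partly mimic the errors to be removed. The second idea is that covariates can identify dependent competing risks in mixed proportional hazards models (Heckman and Honoré, 1989; Abbring and van den Berg, 2003). Those results take the dependence structure to be free of the covariates, which cannot be assumed of a learner's errors. Our lower bounds combine the random perturbations of Robins et al. (2009) with moment matching in the manner of Lepski et al. (1999).

Section 2 sets out the model. Section 3 explains why the drift is estimable and states our conditions. Section 4 gives a polynomial representation of the drift, which Section 5 turns into an estimator. Section 6 gives the minimax rates, and Section 7 discusses limitations. All proofs are in the Supplementary Material.

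## 2 Notation

Let $W$ denote baseline covariates, $T$ the event time, $C$ the censoring time, and $\tau$ the end of follow-up. The index $j=1$ refers to the event and $j=2$ to censoring. We write $k=3-j$ for the other index. The following assumption is in force throughout.

**A.1 (Random censoring and proportional hazards).** Given $W$, the times $T$ and $C$ are independent, and for $t\le\tau$,
$$P_0(T>t\mid W)=e^{-\lambda_1(W)\Lambda_1(t)},\qquad P_0(C>t\mid W)=e^{-\lambda_2(W)\Lambda_2(t)}.$$

We call $\lambda=(\lambda_1,\lambda_2)$ the *risk scores* and $\Lambda=(\Lambda_1,\Lambda_2)$ the *baseline curve*. Put
$$N_1(t)=1\{T\le t,\,T<C\},\quad N_2(t)=1\{C\le t,\,C<T\},\quad Y(t)=1\{\min(T,C)\ge t\}.$$
We observe $n$ independent copies of $O=(W,N_1(t),N_2(t):t\in\mathcal T)$, with empirical measure $\mathbb P_n$. The target is
$$\theta_0(t)=P_0(T>t)=E\,e^{-\lambda_1(W)\Lambda_1(t)},\qquad t\in\mathcal T.$$
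This is the setting of one arm of a randomized trial. Remark 2 treats a confounded treatment. We consider two designs, each with a class $\mathcal L(B)$ of baseline curves that start at the origin.

* **Continuous time.** Here $\mathcal T=[0,\tau]$. For a fixed $\gamma\in(0,1]$, curves in $\mathcal L(B)$ satisfy $0\le\Lambda_j'\le B$ and $|\Lambda_j'(s)-\Lambda_j'(t)|\le B|s-t|^\gamma$.
* **Discrete time.** Here $\tau=K$ and $\mathcal T=\{1,\dots,K\}$. Curves in $\mathcal L(B)$ are staircases. Only $\Lambda_2$ moves on $[t-1,t-\frac12]$, and only $\Lambda_1$ moves on $[t-\frac12,t]$. Each move is linear with slope in $[0,B]$. This is the alternating data structure of Díaz (2019), with the grouped proportional hazards of Prentice and Gloeckler (1978). The interpolation within a move affects neither the law of $O$ nor the target.

The norm $\|\cdot\|$ is the supremum over $\mathcal T$ and over coordinates. If $h$ is a difference of two curves in $\mathcal L(B)$, then $\|h\|$ is also its supremum over $[0,\tau]$. We write $\|h'\|$ for the essential supremum of its derivative on $[0,\tau]$. By equicontinuity in the first design and finite dimension in the second,
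$$\|h'\|\to0\quad\text{as}\quad\|h\|\to0,\quad\text{uniformly over such }h.\tag{2}$$

Fix $a_1,a_2>0$, and put $\delta_j=n^{-a_j}$ and $\delta=\max(\delta_1,\delta_2)$. The *weighted degree* of $x_1^{i_1}x_2^{i_2}$ is $a_1i_1+a_2i_2$. The weighted degree $\deg_a(q)$ of a polynomial $q$ is the largest among its monomials, and $|q|$ is the Euclidean norm of its coefficients. Let $I_jq$ be the antiderivative of $q$ in $x_j$ that vanishes when $x_j=0$. For a curve $L$, define
$$(J_j^Lq)(t)=\int_0^tq(L(s))\,dL_j(s).$$

## 3 Second-order drift vs estimable drift

Let $Z=(Z_1,Z_2)=\hat\lambda(W)$ be the fitted risk scores. They are trained on an independent sample, so we treat $\hat\lambda$ as a fixed function.

The following heuristic motivates our conditions. Given $Z=z$, let $\lambda(W)$ have means $\mu_j(z)$ and covariances $s_{jl}(z)$. Up to terms of third order in the errors, the observable cause-specific hazards given $Z=z$ are
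$$(\mu_1-s_{11}\Lambda_1-s_{12}\Lambda_2)\,d\Lambda_1\qquad\text{and}\qquad(\mu_2-s_{12}\Lambda_1-s_{22}\Lambda_2)\,d\Lambda_2.$$
The hazard of $T$ itself is the first expression without the term in $s_{12}$. This covariance is the source of the product bias. If $\Lambda_1$ and $\Lambda_2$ are not proportional, the term has its own time profile and can be separated from the others.

Unknown baselines complicate this. A component of $s_{12}(z)$ proportional to $z_1$ can be absorbed into the event baseline. But the same $s_{12}$ appears in the censoring hazard, where only multiples of $z_2$ can be absorbed. So it cannot be hidden from both processes unless $z_1/z_2$ is constant. Higher cumulants enter in the same way, through higher powers of $\Lambda_1$ and $\Lambda_2$.

The analyst chooses a target exponent $\alpha>0$ for the remaining bias. Let $\mathcal P$ be the span of the nonconstant monomials of weighted degree less than $\alpha$. Let $\mathcal Q_j=\partial_j\mathcal P$, the span of the monomials of weighted degree less than $\alpha-a_j$. Give $\mathcal T$ Lebesgue or counting measure according to the design.

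**C.1 (Boundedness).** $\Lambda\in\mathcal L(B)$, and $\lambda_j(W)$ and $Z_j$ lie in $[1/B,B]$.

**C.2 (Rates).** $P_0\{|Z_j-\lambda_j(W)|>\delta_j\text{ for some }j\}\le\pi_n$, where $\pi_n\to0$.

**C.3 (Distinct risk scores).** The least eigenvalue of $\Sigma=E[ZZ^\top]$ is at least $\kappa>0$.

**C.4 (Rank).** $\|J_j^\Lambda q\|_{L_2(\mathcal T)}\ge\kappa|q|$ for all $q\in\mathcal Q_j$ and $j=1,2$.

The estimator does not use $\kappa$ or $\pi_n$. In Sections 4 and 5, constants depend only on $(B,\kappa,\gamma,\tau,a_1,a_2,\alpha)$.

To interpret C.4 in continuous time, define
$$\deg_a(\Lambda)=\min\{\deg_a(q):q\ne0,\ q(\Lambda(t))=0\text{ for all }t\in[0,\tau]\},$$
with the value $\infty$ if there is no such $q$. In that case we call the baselines *algebraically independent*. If both baselines are strictly increasing, then $J_j^\Lambda q=0$ exactly when $q$ vanishes on the curve. Hence C.4 holds for some $\kappa$ if and only if
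$$\alpha\le\min(a_1,a_2)+\deg_a(\Lambda).\tag{3}$$

**Remark 1 (Moment conditions).** Suppose that $E|Z-\lambda(W)|^s=O(n^{-1/2-\eta})$ for some $\eta>0$ and some finite $s$. By Markov's inequality, C.2 holds with $a_1=a_2=\eta/(2s)$ and $\pi_n=o(n^{-1/2})$. The usual $n^{-1/4}$ condition corresponds to $s=2$. With algebraically independent baselines, any $s$ will do.

## 4 Polynomial representation of the drift term

For a working curve $L\in\mathcal L(2B)$, define the inverse probability weighted residuals
$$R_j^L(t)=\int_0^te^{Z\cdot L(s)}\{dN_j(s)-Y(s)Z_j\,dL_j(s)\},\qquad t\in\mathcal T.$$
These are functions of $O$ in discrete time as well. There, $-R_j^L(t)$ is the sum of the increments of $e^{Z\cdot L(s)}1\{\min(T,C)>s\}$ over the moves of type $j$ up to time $t$.

For a function $f$ on $\mathcal T$, let $\Pi_j^Lf$ be the $q\in\mathcal Q_j$ that minimizes $\|f-J_j^Lq\|_{L_2(\mathcal T)}$, taking the one of least norm if there are several. Integration by parts shows that $L\mapsto J_j^L$ is Lipschitz. By C.4 there is therefore a neighborhood
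$$\mathcal N=\{L\in\mathcal L(2B):\|L-\Lambda\|\le r_0\}$$
on which the bound in C.4 holds with $\kappa/2$. On $\mathcal N$, the operator $\Pi_j^L$ is a left inverse of $J_j^L$ on $\mathcal Q_j$, is uniformly bounded, and is Lipschitz in $L$.

Let $\omega=\Sigma^{-1}Z$, so that $E[\omega_jZ_j]=1$ and $E[\omega_jZ_k]=0$. Put $v_t=e^{-Z_1L_1(t)}$ and $c_t=E[v_tZ_1]$, and define
$$
\begin{aligned}
U_j^L&=R_j^L-J_j^L\,\partial_jI_k\,\Pi_k^LR_k^L,\\
V^L(t)&=(I_1\Pi_1^LR_1^L)(L_1(t),0),\\
D^L(t)&=v_t\{1-V^L(t)\}-c_t\,\omega_1\{U_1^L(t)-V^L(t)\}.
\end{aligned}\tag{4}
$$
The function $U_j^L$ corrects the residual of one process using the residual of the other. The function $V^L$ fits a polynomial along the curve and extrapolates it to the axis $x_2=0$, on which there is no censoring. When $K=1$ and each $\mathcal Q_j$ consists of the constants, $D^L(1)$ is the usual augmented inverse probability weighted score.

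**Theorem 1 (Representation of the drift term).** *Assume C.1–C.4. For all large $n$ there are a curve $X\in\mathcal L(2B)$ with $\|X-\Lambda\|=O(\delta)$, and a random polynomial $p\in\mathcal P$ whose coefficients are functions of $W$ of order $O(\delta)$, with the following property. For $L\in\mathcal N$, put $h=X-L$ and*
$$\rho(L)=(\delta+\|h'\|)\|h\|+n^{-\alpha}+\pi_n.$$
*Then, uniformly on $\mathcal T$:*

1. *$E[vR_j^L]=E[vZ_j]\,h_j-J_j^L\partial_jE[vp]+O(\rho(L)\sup|v|)$ for every bounded function $v$ of $W$;*
2. *$E[\omega_jU_j^L]=h_j+O(\rho(L))$;*
3. *$E[D^L]=\theta_0+O(\rho(L))$.*

The remainder contains no free-standing term $\delta_1\delta_2$. The errors of the risk scores enter only at the chosen order $n^{-\alpha}$, through the exceptional probability $\pi_n$, or multiplied by $\|h\|$. Part 2 shows how to reduce $\|h\|$ by iteration. The curve $X$ differs from $\Lambda$ because some frailty effects are indistinguishable from a change of time scale. Those effects leave the survival curve unchanged, so $X$ is all that we need to estimate.

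## 5 An estimator with root-n inference under slow rates

The estimator is computed as follows. Minimizations are carried out to within $1/n$ over a countable dense subset of $\mathcal L(2B)$.

**Step 1. Initial curve.** Choose $L$ to minimize $\max_j\|\mathbb P_nR_j^L\|$. Any other uniformly consistent estimator of $\Lambda$ in $\mathcal L(2B)$ would serve.

**Step 2. Weights.** Compute $\hat\omega=(\mathbb P_nZZ^\top)^{-1}Z$, with a generalized inverse if necessary.

**Step 3. Update and iterate.** Compute $\tilde L_j=L_j+\mathbb P_n[\hat\omega_jU_j^L]$ for $j=1,2$. Replace $L$ by the curve in $\mathcal L(2B)$ nearest to $\tilde L$ in $\|\cdot\|$, which is a convex problem. Do this $\lceil\log n\rceil$ times and call the result $\hat L$.

**Step 4. Survival curve.** Let $\hat D$ be (4) with $L=\hat L$, with $\hat\omega$ in place of $\omega$, and with $\mathbb P_n[v_tZ_1]$ in place of $c_t$. Set $\hat\theta=\mathbb P_n\hat D$.

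Let $D_0$ denote (4) computed with $Z=\lambda(W)$ and $L=\Lambda$.

**Theorem 2 (Asymptotic distribution of $\hat\theta$).** *Uniformly over laws and fitted scores satisfying C.1–C.4,*
$$\|\hat\theta-\theta_0\|=O_P(n^{-1/2}+n^{-\alpha}+\pi_n).$$
*If $\alpha>1/2$ and $\pi_n=o(n^{-1/2})$, then, with the same uniformity,*
$$\|\hat\theta-\theta_0-(\mathbb P_n-P_0)D_0\|=o_P(n^{-1/2}).$$
*In that case, at a fixed $P_0$, the process $n^{1/2}(\hat\theta-\theta_0)$ converges weakly in $\ell^\infty(\mathcal T)$ to a centered Gaussian process with the covariance of $D_0$. The variance of $D_0(t)$ is positive if $\Lambda_1(t)>0$, and the empirical variance of $\hat D(t)$ is consistent for it.*

Wald intervals are therefore asymptotically valid. For strictly increasing, algebraically independent baselines, (3) permits $\alpha>1/2$ however small $a_1$ and $a_2$ are.

A separate training sample is not needed. Split the data in two, train the scores on each half, apply Steps 1–4 to the other half, and average. If C.1–C.4 hold with probability tending to one, both halves have the expansion above with the same $D_0$. The average then has this expansion on the full sample.

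**Remark 2 (Confounded treatment).** Let $A$ be a binary treatment that is unconfounded given $W$, and let A.1 hold given $A=1$. Suppose that the propensity score $g$ and an independent estimate $\hat g$ are both at least $\epsilon>0$. Retain each treated subject with probability $\epsilon/\hat g(W)$, and apply Steps 1–4 to those retained. Then add the mean of $v_t$ in the full sample and subtract its mean in the retained sample.

The retained covariate law is within $O(E|\hat g-g|)$ of the target law in total variation. Outside the exceptional set in C.2, $v_t$ is within $O(\delta_1+\|X-\hat L\|)$ of the conditional survival probability (Lemma 1). So the rate in Theorem 2 holds for the counterfactual curve, with the added term $\delta_1E|\hat g-g|$. This term is negligible for a known or correctly specified parametric propensity score.

### 5.1 Removing the smoothness threshold

Because any polynomial rate suffices, a histogram is an adequate learner.

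**Corollary 1.** *In continuous time, let $W$ have any law on $[0,1]^d$. Let the baselines be strictly increasing and algebraically independent. Normalize them so that $\Lambda_j(\tau)=1$, and let $\Lambda$ and $\lambda$ obey the bounds in C.1. Suppose that $\lambda_1$ and $\lambda_2$ are Hölder continuous with a given exponent $\beta\in(0,1]$, and that $\lambda_1(W)/\lambda_2(W)$ is not almost surely constant. Then some estimator of the survival curve is asymptotically linear with influence function $D_0-\theta_0$.*

No relation between $\beta$ and $d$ is required. With a single time point, proportional hazards is no restriction, and uniform root-$n$ consistency requires $\beta\ge d/4$ (Robins et al., 2009).

## 6 Minimax rates

We now show that the limit (3) applies to every estimator. Fix an atomless law for $W$ and a function $Z$ of $W$ with values in $[2/B,B/2]^2$. Fix also a curve $\Lambda^*\in\mathcal L(B/2)$ whose components are strictly increasing on $\mathcal T\cup\{0\}$. For $r>0$, let $\mathcal M_n$ be the set of laws that satisfy A.1, have this law of $W$, and obey
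$$\sup_w|\lambda_j(w)-Z_j(w)|\le\delta_j\quad(j=1,2),\qquad\Lambda\in\mathcal L(B),\qquad\|\Lambda-\Lambda^*\|\le r.$$
We call $r_n$ a *lower bound* if, for some $c>0$,
$$\liminf_n\ \inf_{\tilde\theta}\ \sup_{P\in\mathcal M_n}P\{\|\tilde\theta-\theta(P)\|\ge cr_n\}>0.$$
We call it the *minimax rate* if, in addition, some estimator has error $O_P(r_n)$ uniformly on $\mathcal M_n$.

**Theorem 3 (Minimax rates).** *The following hold for every sufficiently small fixed $r$. In parts 1 and 2, assume that $Z_1/Z_2$ is not almost surely constant.*

1. *In continuous time, the minimax rate is $n^{-1/2}+n^{-\min(a_1,a_2)-\deg_a(\Lambda^*)}$.*
2. *In discrete time with $a_1=a_2=a$, for Lebesgue almost every $\Lambda^*$, the minimax rate is $n^{-1/2}+n^{-ma}$. Here $m$ is the largest integer with $m(m-1)/2\le K$.*
3. *In either design, if $Z_1/Z_2$ is constant, then $n^{-1/2}+n^{-a_1-a_2}$ is a lower bound.*

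*The rates in parts 1 and 2 are attained by $\hat\theta$.*

Part 1 is formula (1). A polynomial that vanishes on the curve must involve both variables, so the rate is never worse than the product rate. Part 3 shows that C.3 cannot be dropped. The table lists some cases with $a_1=a_2=a$.

| Baseline hazards | Term added to $n^{-1/2}$ | Root-$n$ rate possible iff |
|---|---|---|
| Proportional, e.g. both constant | $n^{-2a}$ | $a\ge1/4$ |
| $\Lambda_1=t^2$, $\Lambda_2=t$ | $n^{-3a}$ | $a\ge1/6$ |
| $\Lambda_1=t^{3/2}$, $\Lambda_2=t$ | $n^{-4a}$ | $a\ge1/8$ |
| $\Lambda_1=e^t-1$, $\Lambda_2=t$ | none | $a>0$ |
| Weibull, shapes $\ge1$ with irrational ratio | none | $a>0$ |
| Generic grid, $K=1,2$ | $n^{-2a}$ | $a\ge1/4$ |
| Generic grid, $K=3,4,5$ | $n^{-3a}$ | $a\ge1/6$ |
| Generic grid, $K=10,\dots,14$ | $n^{-5a}$ | $a\ge1/10$ |

Part 2 bears on the question of Díaz (2019) about the time scale. In this model a coarse grid can cost a power of $n$. For small $a$, about $1/(8a^2)$ time points are necessary and sufficient for the root-$n$ rate at generic baselines.

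## 7 Discussion

The gain comes from the proportional hazards assumption, which we impose on both processes. The estimator has no guarantee if that assumption fails. It also needs both risk scores to be consistent, so its robustness is of a different kind from that sought by Díaz (2019). Condition C.2 controls the error outside a small set. Our results give no improvement from a slow $L_2$ rate alone.

The results concern rates and limit laws. Polynomial extrapolation is ill conditioned, so the variance may be very large at high orders or near a curve of low degree. The singular values in C.4 can be estimated from $\hat L$, and the estimated standard error reflects this cost. We have not studied finite-sample behavior, and we do not claim that the least squares choice of $\Pi_j^L$ minimizes the variance. A data-driven choice of $\alpha$ and an extension to time-varying covariates remain open.

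## Supplementary Material

### Theorem 1

*Proof.* Replace $\lambda$ by $Z$ on the exceptional set in C.2. This moves the law of $O$ by at most $\pi_n$ in total variation, and moves $\theta_0$ by at most $\pi_n$. All functions involved are bounded. We may therefore assume that $|\lambda_j-Z_j|\le\delta_j$ almost surely.

Take $X$, $M$ and $p$ from Lemma 1. By (8), $E[Y(s)\mid W]=e^{-Z\cdot X}M(X)$ and $\lambda_j\,d\Lambda_j=\{Z_j-M_j'(X_j)/M_j(X_j)\}\,dX_j$. Hence
$$E[dN_j\mid W]=e^{-Z\cdot X}\{Z_jM(X)-\partial_jM(X)\}\,dX_j.$$
For every $L\in\mathcal L(2B)$ this gives the exact identity
$$E[R_j^L(t)\mid W]=\int_0^te^{-Z\cdot h}\{Z_jM(X)\,dh_j-\partial_jM(X)\,dX_j\}.\tag{5}$$

The function $e^{-Z\cdot h}M(X)-1$ vanishes at time $0$ and has derivative $O(\delta+\|h'\|)$. Integration by parts shows that the first term of (5) is $Z_jh_j(t)+O(\rho)$. For the second term, write
$$\int_0^te^{-Z\cdot h}\partial_jM(X)\,dX_j-\int_0^t\partial_jM(L)\,dL_j=\int_0^t\{e^{-Z\cdot h}\partial_jM(X)-\partial_jM(L)\}\,dX_j+\int_0^t\partial_jM(L)\,dh_j.$$
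The first and second derivatives of $M$ are $O(\delta)$. So both integrals on the right are $O(\delta\|h\|)$, the second after integration by parts. Replacing $\partial_jM$ by $\partial_jp$ costs $O(n^{-\alpha})$. Thus
$$E[R_j^L\mid W]=Z_jh_j-J_j^L\partial_jp+O(\rho),$$
which proves part 1.

For part 2, let $p_j=E[\omega_jp]\in\mathcal P$. Part 1 gives
$$E[\omega_jR_j^L]=h_j-J_j^L\partial_jp_j+O(\rho),\qquad E[\omega_jR_k^L]=-J_k^L\partial_kp_j+O(\rho).$$
Since $\partial_kp_j\in\mathcal Q_k$, the second equation yields $\Pi_k^LE[\omega_jR_k^L]=-\partial_kp_j+O(\rho)$. By (9), $p_j$ vanishes when $x_k=0$, so $I_k\partial_kp_j=p_j$. Consequently
$$J_j^L\partial_jI_k\Pi_k^LE[\omega_jR_k^L]=-J_j^L\partial_jp_j+O(\rho).$$
Subtracting this from the first equation proves part 2.

For part 3, fix $t$. By (8) and a Taylor expansion,
$$\theta_0(t)=E\big[v_te^{-Z_1h_1(t)}M(X_1(t),0)\big]=Ev_t-c_th_1(t)+E[v_t\,p(L_1(t),0)]+O(\rho),\tag{6}$$
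where we used $\|h\|\le\tau\|h'\|$. Let $u=v_t-c_t\omega_1$, so that $E[uZ_1]=0$. Part 1 gives $\Pi_1^LE[uR_1^L]=-\partial_1E[up]+O(\rho)$. Using $p(0,0)=0$ and then (9),
$$E[uV^L(t)]=-E[u\,p(L_1(t),0)]+O(\rho)=-E[v_t\,p(L_1(t),0)]+O(\rho).$$
Finally, $D^L(t)=v_t-uV^L(t)-c_t\omega_1U_1^L(t)$. By the last display and part 2, its mean equals the right side of (6) up to $O(\rho)$. ∎

### Theorem 2

*Proof.* **Empirical processes.** Let $\tilde T=\min(T,C,\tau)$. Then
$$R_j^L(t)=e^{Z\cdot L(\tilde T)}N_j(t)-Z_j\int_0^{t\wedge\tilde T}e^{Z\cdot L}\,dL_j.$$
Apart from the factor $N_j(t)$, both terms are bounded and Lipschitz in $(Z,L,t)$. For the integral this follows by parts. The same description applies to $U_j^L$, $V^L$ and $D^L$, over all $L\in\mathcal L(2B)$ that satisfy the bound in C.4 with $\kappa/2$. Here we treat $c_t$ and $\Sigma^{-1}$ as free bounded parameters.

The indicators $N_j(t)$ form a VC class, and $\mathcal L(2B)$ has entropy $O(1/\epsilon)$ in supremum norm. So these classes, and their products with $Z_l$ and $v_t$, are bounded and have uniform entropy $O(1/\epsilon)$. For such a class the supremum of $|\mathbb P_n-P_0|$ has mean $O(n^{-1/2})$, and the empirical process is asymptotically equicontinuous in $L_2(P_0)$. Both statements are uniform in the law (van der Vaart and Wellner, 1996, Theorems 2.14.1, 2.8.2 and 2.8.3). They remain true if we adjoin the functions obtained by putting $\lambda(W)$ in place of $Z$.

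**The initial curve.** By (5), uniformly over $\mathcal L(2B)$,
$$E[R_j^L]=H_j+O(\delta+\pi_n),\qquad H_j(t)=\int_0^tE[Z_je^{-Z\cdot h(s)}]\,dh_j(s).$$
At $L=X$ we have $H_j=0$. Hence $\|H_j\|=o_P(1)$ at the minimizer in Step 1. The weight $E[Z_je^{-Z\cdot h(s)}]$ is bounded below and Lipschitz in $s$, which gives $\|h_j\|=O(\|H_j\|)$. In continuous time, divide $dH_j$ by the weight and integrate by parts. In discrete time, use that $h_j$ is linear on each move. The initial curve thus satisfies $\|h\|=o_P(1)$.

**The iteration.** We have
$$\xi_n:=\sup_{L\in\mathcal N}\max_j\big\|\mathbb P_n[\hat\omega_jU_j^L]-E[\omega_jU_j^L]\big\|=O_P(n^{-1/2}).$$
By Theorem 1(2), $\|\tilde L-X\|\le C_0\rho(L)+\xi_n$ for $L\in\mathcal N$, with $C_0$ a constant. Since $X\in\mathcal L(2B)$, the updated curve is within $2\|\tilde L-X\|+1/n$ of $X$.

By (2), choose $r_1\le r_0/2$ such that $2C_0(\delta+\|h'\|)\le1/3$ whenever $\|h\|\le r_1$ and $n$ is large. Such a curve $L$ lies in $\mathcal N$, and one update gives
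$$\|h_{\rm new}\|\le\tfrac13\|h\|+\zeta_n,\qquad\zeta_n=2\xi_n+2C_0(n^{-\alpha}+\pi_n)+1/n.$$
With probability tending to one, the initial error is at most $r_1$ and $\zeta_n\le r_1/2$. All iterates then stay within $r_1$ of $X$, and
$$\|X-\hat L\|\le r_1/n+\tfrac32\zeta_n=O_P(n^{-1/2}+n^{-\alpha}+\pi_n).$$
By (2) again, $\rho(\hat L)=o_P(n^{-1/2})+O_P(n^{-\alpha}+\pi_n)$.

**The final step.** Estimating $c_t$ and $\Sigma$ changes $\mathbb P_nD^{\hat L}(t)$ by the inner product of an $O_P(n^{-1/2})$ vector with $\mathbb P_n[Z\{U_1^{\hat L}(t)-V^{\hat L}(t)\}]$. The latter is $o_P(1)$ uniformly in $t$, by Theorem 1(1) and the empirical process bound. Theorem 1(3) now gives
$$\hat\theta-\theta_0=(\mathbb P_n-P_0)D^{\hat L}+o_P(n^{-1/2})+O_P(n^{-\alpha}+\pi_n),$$
which proves the rate.

Next, $\|\hat L-\Lambda\|=o_P(1)$ and $E|Z-\lambda(W)|^2\to0$. The Lipschitz property gives $\sup_tP_0\{D^{\hat L}(t)-D_0(t)\}^2=o_P(1)$. By equicontinuity we may replace $D^{\hat L}$ by $D_0$, which proves the expansion. Weak convergence follows because $\{D_0(t):t\in\mathcal T\}$ is a Donsker class. The same Lipschitz bounds give $\mathbb P_n\{\hat D(t)-D_0(t)\}^2=o_P(1)$, so the variance estimator is consistent.

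**Positive variance.** Let $P_s$ have risk scores $\lambda$ and baseline curve $((1-s)\Lambda_1,\Lambda_2)$, for small $s\ge0$. Apply Theorem 1(3) to $P_s$ with $Z=\lambda$ and $L=\Lambda$, and let $n\to\infty$. This gives $P_sD_0(t)=\theta(P_s)(t)+O(s^2)$. Since $P_s\ll P_0$, an almost surely constant $D_0(t)$ would force $\theta(P_s)(t)-\theta_0(t)=O(s^2)$. That is false when $\Lambda_1(t)>0$. ∎

### Corollary 1

*Proof.* Partition $[0,1]^d$ into cubes of side $1/\lceil n^{1/(10d)}\rceil$. On each cube, let $Z_j$ be the Nelson–Aalen estimator for cause $j$ at time $\tau$, computed from the training observations in that cube and truncated to $[1/B,B]$. Because $\Lambda_j(\tau)=1$, its population version lies between the infimum and the supremum of $\lambda_j$ on the cube.

The cubes of probability less than $n^{-7/10}$ have total probability $O(n^{-3/5})$. With probability tending to one, each remaining cube holds at least $n^{3/10}/4$ training observations. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, the within-cube means of $N_j(t)$ and $Y(t)$ then have error $O(n^{-1/10})$, uniformly over $t$ and these cubes, with probability tending to one. The at-risk probabilities are at least $e^{-2B}$, so integration by parts gives the same bound for the Nelson–Aalen estimators.

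Thus C.2 holds with probability tending to one, with $a_1=a_2=\beta/(11d)$ and $\pi_n=O(n^{-3/5})$. Condition C.3 holds because $\Sigma$ tends to the positive definite matrix $E[\lambda\lambda^\top]$. Condition C.4 holds for $\alpha=1$ by (3). Apply Theorem 2 to each half of the sample and average. ∎

### Theorem 3

*Proof.* Let $\alpha^*$ equal $\min(a_1,a_2)+\deg_a(\Lambda^*)$, $ma$, and $a_1+a_2$ in parts 1, 2 and 3, respectively. Write $J_j=J_j^{\Lambda^*}$.

**Upper bounds.** Take $\alpha=\min(\alpha^*,1/2)$. Condition C.4 holds at $\Lambda^*$, by (3) in part 1 and by Lemma 3 in part 2. It therefore holds throughout $\mathcal M_n$ when $r$ is small. Condition C.3 holds because $Z_1/Z_2$ is not constant. Theorem 2 applies with $\pi_n=0$.

**The parametric lower bound.** Take $\lambda=Z$, and compare $\Lambda^*$ with $((1-n^{-1/2})\Lambda_1^*,\Lambda_2^*)$. The two samples have bounded Kullback–Leibler divergence, and the values of $\theta(\tau)$ differ by order $n^{-1/2}$. So $n^{-1/2}$ is a lower bound. It remains to show that $n^{-\alpha^*}$ is a lower bound when $\alpha^*<1/2$.

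**An unobservable direction.** We choose polynomials $G=(G_1,G_2)$, without constant terms and of weighted degree at most $\alpha^*$, that have two properties.

* (a) We have $J_1\partial_1G_2=0$ on $\mathcal T$. Moreover, either $J_2\partial_2G_1=0$ on $\mathcal T$ or $Z_1/Z_2$ is constant.
* (b) For some $t_0\in\mathcal T$, the variable $b=Z_1(J_1\partial_1G_1)(t_0)-Z\cdot G(\Lambda_1^*(t_0),0)$ is a nonzero constant multiple of $Z_1$ or of $Z_2$.

In part 1, let $q$ attain $\deg_a(\Lambda^*)$. If $a_1\le a_2$, take $G=(0,I_1q)$, for which (a) holds. The polynomial $q(x_1,0)$ is nonzero, since otherwise $q/x_2$ would vanish on the curve and have smaller degree. Thus $(I_1q)(\Lambda_1^*(t_0),0)\ne0$ for some $t_0$, which is (b).

If $a_2<a_1$, take $G=(I_2q,0)$. Then (a) holds and $G(x_1,0)=0$. If $J_1\partial_1G_1$ vanished identically, $\partial_1G_1$ would vanish on the curve. Its weighted degree is at most $\deg_a(q)+a_2-a_1<\deg_a(q)$, so it would be the zero polynomial. Then $q$ would depend on $x_2$ alone, which is impossible. This gives (b).

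In part 2, take $G=(0,I_1q)$ with $q$ from Lemma 3, and $t_0=1$. In part 3, take $G=(x_1x_2,0)$ and $t_0=\tau$, for which $b=Z_1\int_0^\tau\Lambda_2^*\,d\Lambda_1^*$.

**A frailty law.** Take $\varepsilon=cn^{-\alpha^*}$, $\psi$ and $\nu_z$ from Lemma 2. Define a law $Q_1$ as follows. Given $W$, draw $\nu_Z$, and use it as the pair of risk scores, with baselines $\Lambda_j^{(1)}=\psi_j^{-1}\circ\Lambda_j^*$. Put
$$\Gamma_j=Z_j\Lambda_j^*+\varepsilon\,(Z_1J_j\partial_jG_1+Z_2J_j\partial_jG_2).$$
For large $n$ these functions are nondecreasing, and $\Gamma_1+\Gamma_2=Z\cdot\{\Lambda^*+\varepsilon G(\Lambda^*)\}$. By Lemma 2 and the chain rule, the density of cause $j$ given $W$ under $Q_1$ is $e^{-\Gamma_1-\Gamma_2}\Gamma_j'+O(n^{-2})$. So $Q_1$ is within $O(n^{-2})$, in total variation, of the law with cumulative cause-specific hazards $\Gamma_j$.

By (a), $\Gamma_j=Z_j\Lambda_j^{(0)}$ on $\mathcal T$ for a nonrandom curve $\Lambda^{(0)}$, with $\Lambda_1^{(0)}=\Lambda_1^*+\varepsilon J_1\partial_1G_1$. Let $Q_0$ satisfy A.1 with risk scores $Z$ and baseline curve $\Lambda^{(0)}$. The laws of $n$ observations under $Q_0$ and $Q_1$ are then within $O(1/n)$ in total variation.

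The derivatives of $\Lambda^{(0)}$ and $\Lambda^{(1)}$ are those of $\Lambda^*$ times factors that tend to one in Lipschitz norm. Hence, for large $n$, both curves lie in $\mathcal L(B)$ and within $r$ of $\Lambda^*$. In discrete time we first interpolate them linearly within each move. In particular, $Q_0\in\mathcal M_n$.

Lemma 2 at $y=(\Lambda_1^{(1)}(t_0),0)$ and a Taylor expansion give
$$Q_1(T>t_0)-Q_0(T>t_0)=\varepsilon E\big[e^{-Z_1\Lambda_1^*(t_0)}b\big]+O(\varepsilon^2).\tag{7}$$
By (b), this difference has exact order $n^{-\alpha^*}$.

**From frailties to functions of $W$.** Partition the covariate space into $n^4$ cells of equal probability, and attach an independent uniform variable to each cell. Let $\lambda(w)$ be the value of $\nu_{Z(w)}$ generated from the uniform variable of the cell containing $w$. With baseline curve $\Lambda^{(1)}$, this defines a prior on $\mathcal M_n$.

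With probability at least $1-n^{-2}$, the sampled covariates fall in distinct cells. Given such covariates, the prior mixture of the data has the same law as under $Q_1^n$. So the mixture is within $O(1/n)$ of $Q_0^n$. Under the prior, $\theta(t_0)$ has mean $Q_1(T>t_0)$ and variance at most $n^{-4}$. Every estimator therefore errs by at least a third of the absolute difference in (7), with probability at least $1/2-o(1)$, either under $Q_0$ or under the prior. ∎

### Other results

**Lemma 1 (Change of time scale).** *Assume C.1, C.3, and $|\lambda_j-Z_j|\le\delta_j$ almost surely. For large $n$ there are a curve $X\in\mathcal L(2B)$ with $\|X-\Lambda\|=O(\delta)$, and positive functions $M_j$ that depend on $W$ and have $M_j(0)=1$, such that*
$$e^{-\lambda_j\Lambda_j(t)}=e^{-Z_jX_j(t)}M_j(X_j(t)).\tag{8}$$
*In discrete time, (8) holds after a change in the interpolation of $\Lambda$ within moves.*

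*On $[0,2B\tau]^2$ we have $M_j-1=O(\delta_j)$, and the first and second derivatives of $M(x)=M_1(x_1)M_2(x_2)$ are $O(\delta)$. Moreover, there is a random $p\in\mathcal P$ with $|p|=O(\delta)$ such that $M-1-p$ and its gradient are $O(n^{-\alpha})$, and*
$$E[\omega_1p(x_1,0)]=E[\omega_2p(0,x_2)]=0\quad\text{for all }x.\tag{9}$$

*Proof.* Let $\eta_j=(\lambda_j-Z_j)/\delta_j\in[-1,1]$. For complex $u$ and $w$, put
$$F(u,w)=E[\omega_j\{e^{-\eta_ju-\lambda_jw}-1\}].$$
The weight $\omega_j$ is bounded and $E[\omega_j\lambda_j]=1+O(\delta)$. So near the origin, the map $w\mapsto w+F(u,w)$ has derivative $O(\delta+|u|+|w|)$ and sends $0$ to $O(|u|)$. It is therefore a contraction of a small fixed disc, for all large $n$ and all $|u|\le c_0$, with $c_0>0$ a constant. Its fixed point $w_j(u)$ is a uniform limit of analytic iterates. Thus $w_j$ is bounded and analytic, is real for real $u$, and satisfies $w_j(0)=0$ and $F(u,w_j(u))=0$.

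Define
$$\phi_j(x)=x+w_j(\delta_jx),\qquad X_j=\phi_j^{-1}\circ\Lambda_j,\qquad M_j(x)=\exp\{-\eta_j\delta_jx-\lambda_jw_j(\delta_jx)\}.$$
Cauchy's estimates give $\phi_j'=1+O(\delta_j)$ and $\phi_j''=O(\delta_j^2)$ on $[0,2B\tau]$. In continuous time this yields the claims about $X$. In discrete time, replace $X$ by the linear staircase with the same values on $\mathcal T$, and replace $\Lambda_j$ by $\phi_j\circ X_j$. Identity (8) follows from $\Lambda_j=X_j+w_j(\delta_jX_j)$.

The function $M$ is a bounded analytic function of $(\delta_1x_1,\delta_2x_2)$ on the polydisc of radius $c_0$. This gives the bounds on $M_j-1$ and on the derivatives. It also shows that the Taylor coefficient of $x_1^{i_1}x_2^{i_2}$ is $O(c_0^{-i_1-i_2}n^{-a_1i_1-a_2i_2})$.

Let $p$ collect the terms that belong to $\mathcal P$, and fix an integer $N$ with $N\min(a_1,a_2)\ge\alpha$. The omitted nonconstant terms of ordinary degree less than $N$ are finite in number, and each is $O(n^{-\alpha})$. The remaining terms sum to $O(\delta^N)=O(n^{-\alpha})$. The same bounds hold for gradients.

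Finally, $E[\omega_j\{M_j(x)-1\}]=F(\delta_jx,w_j(\delta_jx))=0$. Each Taylor coefficient of this function vanishes, which gives (9). ∎

**Lemma 2 (Frailties with a prescribed Laplace transform).** *Let $G_1,G_2$ be polynomials without constant terms and of weighted degree at most $\alpha^*$. There are $\sigma,c>0$ such that the following holds with*
$$\varepsilon=cn^{-\alpha^*},\qquad\psi_j(y_j)=y_j-\sigma^2\delta_j^2y_j^2/2,\qquad\psi=(\psi_1,\psi_2).$$
*For each $z\in[1/B,B]^2$ there is a finitely supported random vector $\nu_z$, with atoms and weights continuous in $z$, such that $|\nu_{z,j}-z_j|\le\delta_j$ and*
$$Ee^{-\nu_z\cdot y}-\exp\big[-z\cdot\{\psi(y)+\varepsilon G(\psi(y))\}\big]=O(n^{-2}).$$
*The bound also holds for the gradient in $y$, and is uniform over $z$ and bounded $y$.*

*Proof.* Put $u_j=\delta_jy_j$, so that $\psi_j=(u_j-\sigma^2u_j^2/2)/\delta_j$. By the degree bound, $n^{-\alpha^*}G(\psi(y))$ is a polynomial map $\tilde G(u)$ whose coefficients are bounded in $n$, with $\tilde G(0)=0$. The second term in the display equals $e^{-z\cdot y}\Phi_z(u)$, where
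$$\Phi_z(u)=\exp\{\sigma^2(z_1u_1^2+z_2u_2^2)/2-c\,z\cdot\tilde G(u)\}.$$

Fix $N$ with $N\min(a_1,a_2)\ge2$. Let $s_0,\dots,s_N$ be the Gauss quadrature nodes of the standard normal law. The quadrature weights are positive and reproduce its moments up to order $2N+1$. Choose $\sigma$ so that $\sigma\sqrt B\max_l|s_l|\le1$.

We seek a law for a vector $\zeta$ on the grid $\{(\sigma\sqrt{z_1}\,s_l,\ \sigma\sqrt{z_2}\,s_{l'})\}$ such that $Ee^{-\zeta\cdot u}$ and $\Phi_z(u)$ have the same coefficient of $u_1^{i_1}u_2^{i_2}$ for all $i_1,i_2\le N$. This is a linear system for the weights. Up to scaling, its matrix is a tensor product of two Vandermonde matrices, with inverse bounded uniformly in $z$.

At $c=0$ the solution is the product of the quadrature weights. In general it differs from that product by $O(c)$, uniformly in $z$ and $n$, so it is positive for small $c$. The weights sum to one because $\Phi_z(0)=1$.

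Set $\nu_z=z+(\delta_1\zeta_1,\delta_2\zeta_2)$. The difference $Ee^{-\zeta\cdot u}-\Phi_z(u)$ is analytic and uniformly bounded on the unit polydisc, and has no terms of degree $N$ or less. It and its gradient in $y$ are therefore $O(\delta^{N+1})=O(n^{-2})$. ∎

**Lemma 3 (Generic staircases).** *Let $m$ be as in Theorem 3. For almost every staircase $\Lambda$, both $J_1^\Lambda$ and $J_2^\Lambda$ are injective on the polynomials of ordinary degree at most $m-2$. Moreover, some $q$ of degree at most $m-1$ satisfies $J_1^\Lambda q=0$ on $\mathcal T$ and $(I_1q)(\Lambda_1(1),0)\ne0$.*

*Proof.* Write $x_t=\Lambda_1(t)$ and $y_t=\Lambda_2(t)$. For $t=1,\dots,K$, the increments of $J_1^\Lambda q$ and $J_2^\Lambda q$ are
$$\ell_t(q)=\int_{x_{t-1}}^{x_t}q(x,y_t)\,dx,\qquad\ell_t'(q)=\int_{y_{t-1}}^{y_t}q(x_{t-1},y)\,dy.$$
Put also $\ell_0(q)=\int_0^{x_1}q(x,0)\,dx$. When $x_1,y_1>0$, the functionals $\ell_1$ and $\ell_1'$ are nonzero on constants, and $\ell_0,\ell_1$ are linearly independent on affine functions.

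For $t\ge2$, the variables $(x_t,y_t)$ do not occur in $\ell_0,\dots,\ell_{t-1}$. If $q\ne0$ lies in the common kernel of the preceding functionals, then $\ell_t(q)$ is a nonzero polynomial in $(x_t,y_t)$, because its derivative in $x_t$ is $q(x_t,y_t)$. So for almost every $(x_t,y_t)$, adding $\ell_t$ raises the rank by one unless the kernel is already trivial. The same argument applies to $\ell_t'$, with new variables $(x_{t-1},y_t)$.

By Fubini's theorem, the ranks are maximal almost everywhere. The polynomials of degree at most $m-2$ have dimension $m(m-1)/2\le K$, which gives injectivity. Those of degree at most $m-1$ have dimension $m(m+1)/2\ge K+1$, so $\ell_0,\dots,\ell_K$ are linearly independent on them. Choose $q$ with $\ell_0(q)=1$ and $\ell_1(q)=\dots=\ell_K(q)=0$. ∎
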